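# Exact rates and non-Gaussian limits in online learning for quantile regression and support vector regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit law of the last iterate of the kernel-based online algorithm with varying insensitive pinball losses. We assume that the conditional densities are bounded and behave like $|u|^{\xi-2}$, $\xi\ge2$, at the quantile, that the hypothesis space is dense in $L^\xi$, and that the parameters decay polynomially in a range where the regularization bias is negligible. For a narrow insensitive zone, the error has exact order $\eta_T^{1/\xi}$, where $\eta_T$ is the step size. The rescaled error converges to the equilibrium of a nonlinear stochastic equation, which is never Gaussian when $\xi>2$. We also obtain the exact asymptotics of the excess risk. At the median of symmetric, locally smooth noise, and for a target in the hypothesis space, a wide insensitive zone restores a Gaussian limit and improves the rate when $\xi>2$. The limits hold along a set of sample sizes of density one, and along all sample sizes under two further inequalities on the exponents.

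**Keywords:** Quantile regression; Insensitive pinball loss; Online learning; Reproducing kernel Hilbert space; Non-Gaussian limit; Exact learning rate

## 1. Introduction

We study how the error of an online kernel algorithm depends on the quantile parameter and on the insensitive parameter of its loss.

Let $X$ be a complete separable metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$ with $\int|y|\,d\rho<\infty$. Denote its marginal by $\rho_X$ and its conditional distribution functions by $F_x$. We may suppose that $\rho_X$ has full support. For $0<\tau<1$, the target $f^*=f_{\rho,\tau}$ is the conditional $\tau$-quantile. We write $\|\cdot\|_r$ for the norm of $L^r=L^r(\rho_X)$ and $\langle f,g\rangle=\int fg\,d\rho_X$.

Let $K$ be a continuous positive semidefinite kernel with $\kappa^2=\sup_xK(x,x)<\infty$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. The operator $Lg=\int g(x)K_x\,d\rho_X$ maps $L^1$ into $\mathcal H_K$, and $\langle Lg,f\rangle_K=\langle g,f\rangle$. The insensitive pinball loss and the generalization error are
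$$\psi_\tau^\epsilon(u)=(1-\tau)(u-\epsilon)_++\tau(-u-\epsilon)_+,\qquad \mathcal E(f)=\int\psi^0_\tau(f(x)-y)\,d\rho .$$

**Definition 1** (Hu et al., 2012)**.** For independent samples $(x_t,y_t)$ from $\rho$, set $f_1=0$ and
$$f_{t+1}=f_t-\eta_t\big\{(\psi_\tau^{\epsilon_t})'_-(f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\big\}.\tag{1.1}$$
We take $\eta_t=\eta_1t^{-\alpha}$, $\lambda_t=\lambda_1t^{-p}$ and $\epsilon_t=\epsilon_1t^{-\beta}$, where $\alpha,p,\beta,\eta_1,\lambda_1>0$, $\epsilon_1\ge0$ and $\eta_1\lambda_1\le1$.

Hu et al. (2012) proved error bounds for (1.1) under a noise condition of Steinwart and Christmann (2011). For a density vanishing to order $\zeta$ at its median, their bounds are $O(T^{-1/10})$ for $\tau\ne\frac12$ and $O(T^{-1/(5(2+\zeta))})$ for $\tau=\frac12$. They concluded that performance may vary with $\tau$. Upper bounds cannot establish that it does. Also, $\epsilon_t$ enters their bounds only as a cost, so its actual effect is left undetermined.

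Other work on nonparametric online learning gives error bounds for least squares (Smale and Yao, 2006; Dieuleveut and Bach, 2016), general convex losses (Ying and Zhou, 2006; Lin and Zhou, 2018) and additive quantile models (Zhan, 2026). Distribution theory for online quantile regression with a finite dimensional parameter and Gaussian limits is developed by Wei et al. (2026) and Chen et al. (2026). Nonstandard limits for batch quantile estimators go back to Smirnov (1952) and Knight (1998). Chen et al. (2022) observed that finite dimensional stochastic gradient descent at a flat minimum can have a different scaling and a non-Gaussian stationary law. We know of no corresponding limit theorem in an infinite dimensional hypothesis space.

This paper proves such a theorem for (1.1), with no assumption on the decay of the eigenvalues of $L$. There are three obstacles. The update is discontinuous, the Hessian of the risk may vanish at the target, and the error need not be bounded in $\mathcal H_K$ on its natural scale.

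Our main step shows that the energy supplied by the sampling noise does not escape into the small eigenvalues of $L$. We combine it with the monotonicity method of Minty (1962). The use of synchronous coupling together with sublinear growth is adapted from the theory of interface models (Funaki and Spohn, 1997). In finite dimensions, our energy identity is a familiar fluctuation–dissipation relation (Yaida, 2019).

## 2. Limit laws and effects of parameters

**Definition 2.** Let $\xi\ge2$. The $\tau$-quantile has *exact order* $\xi$ if, given $x$, the variable $y-f^*(x)$ has a density $\nu_x$, these densities are uniformly bounded, and
$$\nu_x(u)/|u|^{\xi-2}\to b_\pm(x)\quad\text{as }u\to0\pm,\text{ uniformly in }x,\tag{2.1}$$
where $b_\pm$ are bounded above and away from zero. We then put
$$\varphi_0(x,v)=\frac{b_{\operatorname{sgn}v}(x)}{\xi-1}\operatorname{sgn}(v)|v|^{\xi-1}.$$

For a function $V$ on $X$, we abbreviate $\varphi_0(x,V(x))$ to $\varphi_0(V)$, and likewise for other functions of $(x,v)$.

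Let $f_\lambda$ minimize $\mathcal E(f)+\frac\lambda2\|f\|_K^2$. Our approximation condition is
$$\mathcal E(f_\lambda)-\mathcal E(f^*)=O(\lambda^\gamma)\quad(\lambda\to0),\qquad 0<\gamma\le\xi/(\xi-1).\tag{2.2}$$
For $\gamma\le1$ it follows from the approximation error condition of Hu et al. (2012). It holds with $\gamma=1$ if $f^*\in\mathcal H_K$, and with $\gamma=\xi/(\xi-1)$ if $f^*\in L(L^\infty)$; see Section 7.

Let $W$ be a Wiener process in $\mathcal H_K$ with covariance operator $\tau(1-\tau)L$. Half the trace of this operator is
$$\Theta=\frac{\tau(1-\tau)}2\int_XK(x,x)\,d\rho_X .$$

**Definition 3.** An *equilibrium in $L^q$* for a function $\varphi(x,v)$ is a probability measure on $L^q$, with finite $q$th moment, that is invariant for
$$dV=-L\varphi(V)\,dt+dW.\tag{2.3}$$

For a random function $U$, let $d_r(U,\pi)$ be the infimum of $\mathbb E\|U-V\|_r$ over couplings with $V\sim\pi$. Convergence in $d_r$ implies convergence in law in $L^r$ and convergence of the expected norm.

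**Theorem 1** (narrow insensitive zone)**.** *Assume that the quantile has exact order $\xi$, that $\mathcal H_K$ is dense in $L^\xi$, and that (2.2) holds. Let*
$$\alpha/\gamma<p<1-\alpha,\qquad\beta\ge\alpha/\xi.\tag{2.4}$$
*Put $\delta_t=\eta_t^{1/\xi}$, $\theta=\alpha/\xi$, $\bar\epsilon=\lim\epsilon_t/\delta_t$ and*
$$\varphi(x,v)=(1-\tau)\varphi_0(x,v-\bar\epsilon)+\tau\varphi_0(x,v+\bar\epsilon).$$

(a) *There is a unique equilibrium $\pi$ in $L^\xi$. For $V\sim\pi$ we have $\mathbb E\langle\varphi(V),V\rangle=\Theta$. If $\xi>2$, then $\pi$ is not Gaussian.*

(b) *There is a deterministic set $\mathcal T\subseteq\mathbb N$ of density one such that, as $T\to\infty$ in $\mathcal T$,*
$$d_1\big((f_T-f^*)/\delta_T,\ \pi\big)\to0,\tag{2.5}$$
$$\eta_T^{-1}\,\mathbb E\{\mathcal E(f_T)-\mathcal E(f^*)\}\to\xi^{-1}\mathbb E\langle\varphi_0(V),V\rangle,\tag{2.6}$$
$$\eta_T^{-(1-1/\xi)}\,\mathbb E\int_X|F_x(f_T(x))-\tau|\,d\rho_X\to\mathbb E\|\varphi_0(V)\|_1.\tag{2.7}$$
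*When $\bar\epsilon=0$, the limit in (2.6) equals $\Theta/\xi$.*

(c) *If in addition*
$$p+4\theta<3\alpha,\qquad p+\theta<\tfrac12,\tag{2.8}$$
*then we may take $\mathcal T=\mathbb N$. If also $f^*\in\mathcal H_K$, then (2.5) holds with $d_2$.*

The density assumption holds, for example, for Gaussian kernels on $\mathbb R^d$. Since $\Theta>0$, the limits in (2.6) and (2.7) are positive, and so is $\mathbb E\|V\|_1$.

**Remark 1.** A vanishing density affects the three measures of performance differently. It makes the estimation error, of order $\eta_T^{1/\xi}$, larger. It makes the conditional coverage error, of order $\eta_T^{1-1/\xi}$, smaller. It changes only the constant in the excess risk, which for $\bar\epsilon=0$ satisfies
$$\mathbb E\{\mathcal E(f_T)-\mathcal E(f^*)\}\sim\frac{\tau(1-\tau)}{2\xi}\,\eta_T\int_XK(x,x)\,d\rho_X\qquad(T\in\mathcal T).$$
This expression depends on neither $f^*$ nor $b_\pm$.

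The behavior changes at $\beta=\alpha/\xi$.

**Theorem 2** (wide insensitive zone)**.** *Let $\tau=\frac12$, let the median have exact order $\xi$, and let $\mathcal H_K$ be dense in $L^\xi$ and contain $f^*$. Suppose that each $\nu_x$ is even and that $|\nu_x'(u)|\le Cu^{\xi-3}$ for $0<u\le u_0$, uniformly in $x$. Let $\epsilon_1>0$ and*
$$\alpha<p<1-\alpha,\qquad\beta<\alpha/\xi .$$
*Put $\delta_t=(\eta_t/\epsilon_t^{\xi-2})^{1/2}$, $\theta=(\alpha-\beta(\xi-2))/2$ and $\varphi(x,v)=b_+(x)v$.*

*Then there is a unique equilibrium $\pi$ in $L^2$. It is centered Gaussian and nonzero, and (2.5) holds along a set of density one. Under (2.8), the convergence (2.5) holds with $d_2$ along all $T$.*

**Remark 2.** In either theorem, if $\varphi(x,v)=bv$ with a constant $b$, then $\pi$ is the law of the centered Gaussian process with covariance $\tau(1-\tau)K(x,x')/(2b)$.

The noise in the following example is that of Example 1 in Hu et al. (2012).

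**Example 1.** Let $\zeta>0$, let $\mathcal H_K$ be dense in $L^{\zeta+2}$, and let $y-f_\rho(x)$ have conditional density $\frac{\zeta+1}2|u|^\zeta$ on $[-1,1]$. In each case below,
$$\lim_{T\to\infty}T^\theta\,\mathbb E\|f_T-f_{\rho,\tau}\|_2\quad\text{exists and lies in }(0,\infty).$$

(i) Suppose $f_\rho$ and $1$ belong to $L(L^\infty)$. Take $\alpha=\frac13$, $\frac{\zeta+1}{3(\zeta+2)}<p<\frac13$ and $\beta>\frac16$. Then $\theta=\frac16$ for $\tau\ne\frac12$, and $\theta=\frac1{3(\zeta+2)}$ for $\tau=\frac12$.

(ii) Suppose $\tau=\frac12$ and $f_\rho\in\mathcal H_K$. Take $\alpha<\frac13$, any $\beta,\epsilon_1>0$, and $p>\alpha$ sufficiently close to $\alpha$. Then
$$\theta=\max\Big\{\frac\alpha{\zeta+2},\ \frac{\alpha-\beta\zeta}2\Big\}.$$

Part (i) proves that, with one choice of parameters, the true rate depends on $\tau$. Part (ii) shows that a slowly shrinking insensitive zone brings the exponent at the median arbitrarily close to $\alpha/2$, however large $\zeta$ is.

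**Remark 3.** Our results concern the regime in which sampling fluctuations dominate the regularization bias. The particular tuning in Theorem 1 of Hu et al. (2012) uses stronger regularization and lies outside (2.4). We do not know whether the exceptional sample sizes can always be removed without (2.8).

## 3. Scaling analysis of the insensitive loss

We prove both theorems together and call their settings the *narrow case* and the *wide case*. Put $q=\xi$ in the first and $q=2$ in the second, and let $q'=q/(q-1)$. In both cases
$$|\varphi(x,0)|\le C,\qquad c|v|^{q-2}\le\partial_v\varphi(x,v)\le C(1+|v|)^{q-2}.\tag{3.1}$$
Here and below, $c,C>0$ are independent of $T$ and $x$, and $T$ is large.

The symbols $\eta,\lambda,\epsilon,\delta$ denote the values at time $T$. Set
$$h=(\eta/\delta)^2,\qquad n=\lceil(\log T)^2/(\eta\lambda)\rceil,\qquad r=n/T .$$
The assumptions give
$$h\to0,\qquad r\to0,\qquad\lambda\delta^2/\eta\to0,\qquad\delta^2(\delta+\epsilon)^{\xi-2}\asymp\eta.$$
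For the third relation in the narrow case, use $p>\alpha/\gamma\ge\alpha(1-1/\xi)$. When $|t-T|\le n$, each parameter at time $t$ is $1+O(r)$ times its value at $T$.

Let $G_0(x,u)=\int_0^u\nu_x(v)\,dv$. The conditional mean of $(\psi_\tau^\epsilon)'_-(f^*(x)+u-y)$ is
$$G_\epsilon(x,u)=(1-\tau)G_0(x,u-\epsilon)+\tau G_0(x,u+\epsilon).$$
We write $G=G_\epsilon$ and measure deviations by
$$m(u)=\min\{1,(|u|+\delta)(|u|+\delta+\epsilon)^{\xi-2}\},\qquad J(u)=(|u|+\delta)m(u).$$
Both functions are nondecreasing in $|u|$, and
$$\begin{gathered}
c\eta(1+|u|/\delta)\le J(u)\le C\eta(1+|u|/\delta)^\xi,\qquad J(u)\ge\min\{|u|,|u|^\xi\},\\
J(u+v)\le C\{J(u)+J(v)\},\qquad m(u)|v|\le J(u)+J(v).
\end{gathered}\tag{3.2}$$

**Lemma 1.** *The following hold uniformly in $x$.*

(a) $|G(u)|\le Cm(u)$, $\ uG(u)\ge cJ(u)-C\eta$, *and* $0\le\partial_uG(u)\le CJ(u)/\delta^2$.

(b) $|G_{\epsilon_t}(u)-G(u)|\le Cr\,m(u)$ *for* $|t-T|\le n$.

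(c) $\varphi_T(x,v):=(\delta/\eta)G(x,\delta v)\to\varphi(x,v)$, *uniformly for bounded $v$.*

**Proof.** By (2.1), $\nu_x(u)\le C\min\{1,|u|^{\xi-2}\}$ everywhere and $\nu_x(u)\ge c|u|^{\xi-2}$ near zero. Hence $G_0(u)$ has the sign of $u$, and
$$|G_0(u)|\asymp\min\{1,|u|^{\xi-1}\},\tag{3.3}$$
$$|\partial_uG_\epsilon|+|\partial_\epsilon G_\epsilon|\le C\min\{1,(|u|+\epsilon)^{\xi-2}\}\le Cm(u)/\delta.\tag{3.4}$$
This gives the derivative bound in (a).

In the narrow case $\epsilon\le C\delta$, and $G(u)$ lies between $G_0(u-\epsilon)$ and $G_0(u+\epsilon)$. Thus $|G|\le Cm$, and $uG(u)\ge cJ(u)$ for $|u|\ge2\epsilon+\delta$. For smaller $|u|$ we have $J(u)\le C\eta$. This proves (a). Part (b) follows from (3.4), and (c) from (2.1).

In the wide case $\delta/\epsilon\to0$, the function $G$ is odd, and $|G(u)|\asymp\min\{1,|u|(|u|+\epsilon)^{\xi-2}\}$. This proves (a). For $|u|\ge\epsilon/2$, part (b) follows from the first inequality in (3.4). For $|u|<\epsilon/2$ and $e$ between $\epsilon$ and $\epsilon_t$, use
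$$|\partial_eG_e(u)|=\tfrac12|\nu_x(e+u)-\nu_x(e-u)|\le C|u|\epsilon^{\xi-3}.$$
Finally, $\varphi_T(x,0)=0$ and
$$\partial_v\varphi_T=\tfrac12\epsilon^{2-\xi}\{\nu_x(\epsilon+\delta v)+\nu_x(\epsilon-\delta v)\}\to b_+(x).\qquad\square$$

Monotonicity, (3.1) and Lemma 1(c) have the following consequence. For fixed $A,\vartheta>0$ and all large $T$,
$$(\varphi_T(v)-\varphi_T(v'))(v-v')\ge c\vartheta^q\quad\text{if }|v'|\le A,\ |v-v'|\ge\vartheta.\tag{3.5}$$

We next choose a reference function $f^\circ\in\mathcal H_K$. Take $f^\circ=f_{\lambda\log T}$ in the narrow case and $f^\circ=f^*$ in the wide case. Define
$$Q(f)=\int_XJ(f-f^*)\,d\rho_X+\lambda\|f-f^\circ\|_K^2\ \ge c\eta .$$

**Lemma 2.** *We have $\lambda\|f^\circ\|_K=o(\eta/\delta)$ and, uniformly in $f\in\mathcal H_K$,*
$$\langle m(f-f^*),|f^\circ-f^*|\rangle+\lambda|\langle f^\circ,f-f^\circ\rangle_K|=o(1)\,Q(f).\tag{3.6}$$

**Proof.** In the wide case $\lambda=o(\eta)$. The left side of (3.6) is at most $C\sqrt{\lambda Q(f)}\le C\sqrt{\lambda/\eta}\,Q(f)$, and both claims follow.

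In the narrow case put $u=f-f^*$ and $z=f^\circ-f^*$. We have
$$\mathcal E(f)-\mathcal E(f^*)=\int_X\int_0^{u(x)}G_0(x,v)\,dv\,d\rho_X\asymp\int_X\min\{|u|,|u|^\xi\}\,d\rho_X.\tag{3.7}$$
Since $p\gamma>\alpha$, it follows that $\int\min\{|z|,|z|^\xi\}=o(\eta)$ and $\int J(z)\le C\eta$. For $0<\vartheta<1$, distinguishing whether $|z|\le\vartheta(|u|+\delta)$ gives
$$m(u)|z|\le\vartheta J(u)+C\vartheta^{1-\xi}\min\{|z|,|z|^\xi\}.$$
This handles the first term in (3.6).

The optimality condition for $f^\circ$ is $\lambda f^\circ=-LG_0(z)/\log T$. By (3.2), the second term in (3.6) is therefore at most $CQ(f)/\log T$. Since $m\le J/\delta$, we also get $\lambda\|f^\circ\|_K\le C\eta/(\delta\log T)$. $\square$

## 4. One-step iteration and coupling

Induction in (1.1) gives $\|f_t\|_K\le\kappa/\lambda_t$. Let $\mathbb E_t$ denote expectation over $(x_t,y_t)$, and put $s_t^*=\mathbf 1\{y_t<f^*(x_t)\}-\tau$. Then
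$$\mathbb E(s_t^*\mid x_t)=0,\qquad\mathbb E\|s_t^*K_{x_t}\|_K^2=2\Theta.$$

**Lemma 3.** *Let $\|f\|_K\le2\kappa/\lambda$ and $u=f-f^*$. Let $\Delta$ be the increment of (1.1) from $f$ with the parameters of a time $t$, where $|t-T|\le n$. Then $\|\Delta\|_K\le C\eta$ and*
$$\begin{aligned}2\langle f-f^\circ,\mathbb E_t\Delta\rangle_K+\mathbb E_t\|\Delta\|_K^2\le{}&-2\eta\big\{\langle G(u),u\rangle+\lambda\|f-f^\circ\|_K^2-\Theta\eta\big\}\\&+o(1)\,\eta Q(f).\end{aligned}\tag{4.1}$$
*Consequently, for each fixed $M\ge1$,*
$$2\langle f-f^\circ,\mathbb E_t\Delta\rangle_K+M\,\mathbb E_t\|\Delta\|_K^2\le-c\eta Q(f)+C_M\eta^2.\tag{4.2}$$

**Proof.** Write $\Delta=-\eta_t(sK_{x_t}+\lambda_tf)$, where $|s|\le1$. The first term of (4.1) is
$$-2\eta_t\big\{\langle G_{\epsilon_t}(u),f-f^\circ\rangle+\lambda_t\|f-f^\circ\|_K^2+\lambda_t\langle f^\circ,f-f^\circ\rangle_K\big\}.$$
By Lemmas 1 and 2 it equals $-2\eta\{\langle G(u),u\rangle+\lambda\|f-f^\circ\|_K^2\}+o(1)\eta Q(f)$.

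Since the densities are bounded,
$$\mathbb P(s\ne s_t^*)\le C\int\min\{1,|u|+\epsilon\}\le C\{\epsilon+Q(f)^{1/\xi}\}=o(1)Q(f)/\eta.\tag{4.3}$$
Also $\lambda\|f\|_K\le\lambda\|f^\circ\|_K+\sqrt{\lambda Q(f)}=o(1)Q(f)/\eta$. Therefore
$$\mathbb E_t\|\Delta\|_K^2\le2\Theta\eta^2+o(1)\eta Q(f),$$
which proves (4.1). Lemma 1(a) then gives (4.2). $\square$

The *frozen chain* is (1.1) with the constant parameters $\eta,\lambda,\epsilon$. It preserves the ball of radius $\kappa/\lambda$, and it is Feller because the conditional distributions have no atoms. Started at zero, its iterates satisfy
$$\mathbb E\|(I-P)f\|_K\le\lambda^{-1}\mathbb E\|(I-P)K_x\|_K$$
for every finite rank orthogonal projection $P$. Their laws are thus tight, and the Krylov–Bogolyubov theorem provides a stationary law on the ball.

Let $(\tilde f_t)_{t\ge T-n}$ be the frozen chain started from this law, independently of the sample, and driven by the same $(x_t,y_t)$ as $(f_t)$. Put
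$$u_t=f_t-f^*,\qquad\tilde u_t=\tilde f_t-f^*,\qquad w_t=f_t-\tilde f_t,\qquad D_t=\langle G(u_t)-G(\tilde u_t),w_t\rangle\ge0 .$$
For the stationary chain, the left side of (4.1) has mean zero. Hence
$$\mathbb EQ(\tilde f_t)\le C\eta,\qquad\mathbb E\langle G(\tilde u_t),\tilde u_t\rangle\le(\Theta+o(1))\eta.\tag{4.4}$$

**Proposition 1.** *We have*
$$\frac1n\sum_{t=T}^{T+n-1}\mathbb ED_t=o(\eta),\qquad\frac1n\sum_{t=T}^{T+n-1}\mathbb E\langle G(u_t),u_t\rangle\le(\Theta+o(1))\eta.\tag{4.5}$$
*Under (2.8), $\mathbb E\|w_T\|_K^{2k}=o(\delta^{2k})$ for every $k\in\mathbb N$.*

**Proof.** Put $\omega=r+h$ and $S_t=Q(f_t)+Q(\tilde f_t)$. The increment $\Delta w=w_{t+1}-w_t$ has conditional mean
$$-\eta\{L(G(u_t)-G(\tilde u_t))+\lambda w_t\}-L(\eta_tG_{\epsilon_t}-\eta G)(u_t)-(\eta_t\lambda_t-\eta\lambda)f_t .$$
Lemma 1, (3.2) and (3.6) give
$$2\langle w_t,\mathbb E_t\Delta w\rangle_K\le-2\eta D_t-2\eta\lambda\|w_t\|_K^2+Cr\eta S_t .$$

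For fixed $x$, the difference $(\psi_\tau^\epsilon)'_-(f_t(x)-y)-(\psi_\tau^\epsilon)'_-(\tilde f_t(x)-y)$ has one sign as $y$ varies, and its modulus is at most one. Its conditional second moment is thus at most $|G(u_t)-G(\tilde u_t)|$. Changing $\epsilon$ to $\epsilon_t$ alters the derivative with probability $O(r)$. Therefore
$$\mathbb E_t\|\Delta w\|_K^2\le C\eta^2\big\{\|G(u_t)-G(\tilde u_t)\|_1+\lambda^2\|w_t\|_K^2+r\big\}.$$

Multiply this by a fixed $M\ge1$ and split the $L^1$ norm. The set $\{|w_t|\ge CM\eta\}$ contributes at most $\eta D_t$. On its complement, Lemma 1(a) and (3.2) give $|G(u_t)-G(\tilde u_t)|\le C_M\eta J(\tilde u_t)/\delta^2$, which contributes at most $C_M\eta hS_t$. Thus
$$2\langle w_t,\mathbb E_t\Delta w\rangle_K+M\,\mathbb E_t\|\Delta w\|_K^2\le-\eta D_t-\eta\lambda\|w_t\|_K^2+C_M\omega\eta S_t .$$

Now consider the vector in $\mathcal H_K^3$ given by
$$\Xi_t=\big(w_t,\ \sqrt{B\omega}\,(f_t-f^\circ),\ \sqrt{B\omega}\,(\tilde f_t-f^\circ)\big).$$
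Adding (4.2) for the two chains, with $B=B(M)$ large, we obtain
$$2\langle\Xi_t,\mathbb E_t\Delta\Xi\rangle+M\,\mathbb E_t\|\Delta\Xi\|^2\le-\eta D_t-c\eta\lambda\|\Xi_t\|^2+C_M\omega\eta^2.\tag{4.6}$$

Take $M=1$. Initially $\|\Xi_{T-n}\|\le C/\lambda$, and $(1-c\eta\lambda)^n\le e^{-c(\log T)^2}$. Hence $\mathbb E\|\Xi_T\|^2\le C\omega\eta/\lambda$, and summing (4.6) proves the first claim in (4.5). In particular,
$$\mathbb E\|f_T-f^\circ\|_K^2\le C\eta/\lambda=o(n\eta^2).$$
Summing (4.2) shows that the average of $\mathbb EQ(f_t)$ is $O(\eta)$. Summing (4.1) then proves the second claim.

For higher moments put $Z_t=\|\Xi_t\|^2+\eta^2$. For large $T$ we have $\|\Delta\Xi\|\le C\eta$, with $C$ independent of $M$. Taylor's formula gives a constant $M_k$ such that
$$Z_{t+1}^k\le Z_t^k+kZ_t^{k-1}\{2\langle\Xi_t,\Delta\Xi\rangle+M_k\|\Delta\Xi\|^2\}.$$
By (4.6) with $M=M_k$ and Young's inequality,
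$$\mathbb E_tZ_{t+1}^k\le(1-c\eta\lambda)Z_t^k+C_k\eta\lambda(\omega\eta/\lambda+\eta^2)^k .$$
Thus $\mathbb E\|w_T\|_K^{2k}\le C_k(\omega\eta/\lambda+\eta^2)^k$. Finally, $\eta=o(\delta)$ and
$$\frac{\omega\eta}{\lambda\delta^2}\le C\big\{T^{2p+2\theta-1}(\log T)^2+T^{p+4\theta-3\alpha}\big\},\tag{4.7}$$
which tends to zero under (2.8). $\square$

## 5. The limit equation and key analysis

Equation (2.3) has a unique pathwise solution from every $V(0)\in L^q$. Indeed, $Z=V-V(0)-W$ must solve $Z'=-L\varphi(V(0)+W+Z)$ in $\mathcal H_K$. By (3.1) the right side is locally Lipschitz in $Z$. Monotonicity gives $\frac d{dt}\|Z\|_K\le\kappa\|\varphi(V(0)+W)\|_1$, so the solution is global.

**Lemma 4.** *There is at most one equilibrium in $L^q$.*

**Proof.** Start $V$ and $V'$ from two equilibria and drive them by the same $W$. Put $D=V-V'$ and $g=\varphi(V)-\varphi(V')$. Given $\vartheta>0$, density provides a simple $\mathcal H_K$-valued variable $k$ with $\mathbb E\|D(0)-k\|_q^q\le\vartheta^q$. Then $D(t)-D(0)+k\in\mathcal H_K$, and
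$$\tfrac12\tfrac d{dt}\|D(t)-D(0)+k\|_K^2=-\langle g(t),D(t)\rangle+\langle g(t),D(0)-k\rangle .$$
By (3.1), $\langle g,D\rangle\ge c\|D\|_q^q$ and $\mathbb E\|g(t)\|_{q'}^{q'}\le C$. Hence
$$\frac ct\int_0^t\mathbb E\|D(s)\|_q^q\,ds\le\frac{\mathbb E\|k\|_K^2}{2t}+C\vartheta .$$
Each pair $(V(s),V'(s))$ couples the two equilibria. Let $t\to\infty$ and then $\vartheta\to0$. $\square$

The next result is the key step.

**Proposition 2.** *An equilibrium $\pi$ in $L^q$ exists, and $\mathbb E\langle\varphi(V),V\rangle=\Theta$ for $V\sim\pi$. Moreover $d_1(\tilde u_T/\delta,\pi)\to0$, and the functions $J(\tilde u_T)/\eta$ are uniformly integrable with respect to $\mathbb P\otimes\rho_X$. If (2.8) holds and $f^*\in\mathcal H_K$, then $d_2(\tilde u_T/\delta,\pi)\to0$.*

**Proof.** By Lemma 4, it suffices to prove the assertions along a subsequence of any given sequence of values of $T$.

Let $(e_i)$ be an orthonormal eigenbasis of $L$ on $L^2$, with eigenvalues $\sigma_i$. By density and full support, all $\sigma_i$ are positive and $(\sqrt{\sigma_i}e_i)$ is an orthonormal basis of $\mathcal H_K$. The $e_i$ are bounded, their span is dense in $L^q$, and $\sum\sigma_i<\infty$. Subscripts $i$ will denote coordinates $\langle\cdot,e_i\rangle$.

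*Step 1: a weak limit.* Reindex the stationary chain to start at zero, and set
$$U^T(t)=\tilde u_{\lfloor t/h\rfloor}/\delta,\qquad g^T=\varphi_T(U^T),\qquad W^T(t)=-\sqrt h\sum_{j<\lfloor t/h\rfloor}s_j^*K_{x_j}.$$
The recursion becomes
$$U^T(t)=U^T(0)-L\int_0^tg^T(s)\,ds+W^T(t)+R^T(t).\tag{5.1}$$
The remainder $R^T$ tends to zero in $\mathcal H_K$, in probability and locally uniformly in $t$. To see this, note that it has three parts:

- a martingale with second moment $o(1)t$, by (4.3) and (4.4);
- the regularization term, whose expected total variation is at most $t(\lambda\delta/\eta)\mathbb E\|\tilde f_0\|_K\le t\{o(1)+C(\lambda\delta^2/\eta)^{1/2}\}$;
- a rounding error of size $O(\sqrt h)$.

By (4.4), $\mathbb E\int|g^TU^T|\,d\rho_X\le C$. Choose $\ell_T\to\infty$ so slowly that $|\varphi_T-\varphi|\le1$ for $|v|\le\ell_T$. Restricted to $\{|U^T|\le\ell_T\}$, the functions $U^T$ and $g^T$ are bounded in $L^q(\mathbb P\otimes\rho_X)$ and $L^{q'}(\mathbb P\otimes\rho_X)$ respectively. On the complement, monotonicity gives $|g^T|\ge c\ell_T^{q-1}$, so the restrictions of both functions to it tend to zero in $L^1$. In particular, both families are uniformly integrable.

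It follows that the processes $\int_0^tg_i^T$ are tight in $C[0,\infty)$. By Donsker's theorem, the $W_i^T$ converge jointly to independent Brownian motions with variances $\tau(1-\tau)\sigma_i^2t$. These are the coordinates of $W$. Passing to a subsequence and using the Skorokhod representation, we may assume that all $U_i^T$ and $W_i^T$ converge almost surely, locally uniformly, to continuous limits $V_i$ and $W_i$.

Along a further subsequence, $U^T\rightharpoonup V$ and $g^T\rightharpoonup g$ weakly in $L^1(\Omega\times[0,N]\times X)$ for each $N$. Here $V(t)=\sum V_i(t)e_i$, and
$$\mathbb E\|V(t)\|_q^q\le C,\qquad\mathbb E\int_0^N\|g\|_{q'}^{q'}\,dt\le CN .$$
The first bound holds for every $t$, by the same weak compactness at a fixed time. With $\Gamma(t)=\int_0^tg(s)\,ds$, equation (5.1) gives
$$Y(t):=V(t)-V(0)=W(t)-L\Gamma(t)\in\mathcal H_K.\tag{5.2}$$

The process $V$ and the increments of $W$ are jointly stationary, and future increments of $W$ are independent of the past of $(V,W)$. Both properties pass to the limit from the chain. Since (5.2) determines $g$, the number
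$$a=\mathbb E\int_j^{j+1}\langle g,V\rangle\,dt$$
does not depend on $j$.

*Step 2: no energy is lost.* We claim that $a=\Theta$. Apply Itô's formula to $\|Y\|_K^2$. Its drift is integrable, so localization shows that $\mathbb E\|Y(t)\|_K^2$ is locally bounded and that the stochastic integral is a martingale. For integers $N$ we obtain
$$\mathbb E\|Y(N)\|_K^2=2N(\Theta-a)+2\,\mathbb E\langle\Gamma(N),V(0)\rangle\le CN.\tag{5.3}$$
Directly from (5.2), we also have
$$\|Y(N)\|_K^2=\langle W(N),Y(N)\rangle_K-\langle\Gamma(N),V(N)-V(0)\rangle.\tag{5.4}$$

For fixed $i$, (5.2) gives $\mathbb E|\Gamma_i(N)|=O(\sqrt N)$. Given $\vartheta>0$, choose a measurable map $k$ with finitely many values in the span of the $e_i$ such that $\mathbb E\|V(t)-k(V(t))\|_q^q\le\vartheta^q$. By stationarity, one map serves for all $t$. Hölder's inequality yields
$$\sup_t\mathbb E|\langle\Gamma(N),V(t)\rangle|\le C_\vartheta\sqrt N+C\vartheta N .$$
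The left side is therefore $o(N)$.

Next, $\langle W,Y\rangle_K=\sum_i\sigma_i^{-1}W_iY_i$, and $\mathbb EY_i(N)^2\le C$. Splitting the sum at an index $I$ and using (5.3),
$$\mathbb E|\langle W(N),Y(N)\rangle_K|\le C_I\sqrt N+CN\Big(\sum_{i>I}\sigma_i\Big)^{1/2}.$$
This is also $o(N)$. By (5.4), $\mathbb E\|Y(N)\|_K^2=o(N)$. Now (5.3) gives $a=\Theta$.

*Step 3: strong convergence.* In this step, integrals are over $\Omega\times[0,N]\times X$. By (4.4) and Step 2,
$$\limsup_T\int g^TU^T\le N\Theta=\int gV.\tag{5.5}$$
Let $V^A$ be $V$ truncated to $[-A,A]$. Expanding the product and using (5.5), weak convergence and Lemma 1(c), we get
$$\limsup_T\int(g^T-\varphi_T(V^A))(U^T-V^A)\le\int(g-\varphi(V^A))(V-V^A).$$
The right side tends to zero as $A\to\infty$, by dominated convergence. The integrand on the left is nonnegative. By (3.5), $U^T\to V$ in measure.

Hence $g^T\to\varphi(V)$ in measure, so $g=\varphi(V)$. Thus $V$ is a stationary solution of (2.3). Its marginal law $\pi$ is an equilibrium, and $\mathbb E\langle\varphi(V),V\rangle=\Theta$.

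Uniform integrability gives $U^T\to V$ in $L^1$. Since both processes have constant marginal laws, this proves convergence in $d_1$. The functions $g^TU^T$ are bounded below and converge in measure to $gV$. By (5.5) and Scheffé's lemma, they converge in $L^1$. Lemma 1(a) now shows that $J(\tilde u_T)/\eta$ is uniformly integrable.

*Step 4: convergence in $d_2$.* On $\{|\delta U^T|\le1\}$ we have $|U^T|^2\le CJ(\delta U^T)/\eta$. So this part of $U^T$ converges to $V$ in $L^2$.

If $f^*\in\mathcal H_K$, then $\|f^\circ\|_K\le\|f^*\|_K$, and (4.4) gives $\mathbb E\|\tilde u_T\|_\infty\le C(1+\sqrt{\eta/\lambda})$. Uniform integrability gives $\mathbb E\int_{|\tilde u_T|>1}|\tilde u_T|=o(\eta)$. By the Cauchy–Schwarz inequality,
$$\Big(\delta^{-1}\mathbb E\big\|\tilde u_T\mathbf 1_{\{|\tilde u_T|>1\}}\big\|_2\Big)^2=o(1)\Big\{\frac\eta{\delta^2}+\Big(\frac{h\eta}{\lambda\delta^2}\Big)^{1/2}\Big\}.$$
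The expression in braces is bounded under (2.8), by (4.7). $\square$

**Lemma 5.** *In the narrow case with $\xi>2$, the equilibrium is not Gaussian. In either case, if $\varphi(x,v)=b(x)v$, it is centered Gaussian, and for constant $b$ it has the covariance stated in Remark 2.*

**Proof.** Suppose $\xi>2$ and $\pi$ is Gaussian, with covariance operator $S:L^{\xi'}\to L^\xi$. For $e\in L^{\xi'}$, apply Itô's formula to $\exp\langle e,V(t)\rangle$ in stationarity. Tilting $\pi$ by this exponential translates it by $Se$, so
$$\mathbb E\langle\varphi(V+Se),Le\rangle=\tfrac12\tau(1-\tau)\|Le\|_2^2 .$$

Let $\mathcal G$ be the completion of $L^{\xi'}$ for the inner product $\langle(S+L)e,e'\rangle$. The map $S+L$ extends to a bounded map $j:\mathcal G\to L^\xi$. It is injective because $\langle jf,e\rangle=\langle f,e\rangle_{\mathcal G}$. The form $\langle Se,e'\rangle$ defines a self-adjoint operator $0\le R\le I$ on $\mathcal G$, with $jR=S$ and $j(I-R)=L$. By continuity,
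$$\mathbb E\langle\varphi(V+jRf),j(I-R)f\rangle=\tfrac12\tau(1-\tau)\|j(I-R)f\|_2^2\qquad(f\in\mathcal G).\tag{5.6}$$

Replace $f$ by $tf$ in (5.6). If $Rf=0$, the left side is linear in $t$ and the right side is quadratic, so $f=0$. Also $R\ne I$, because $L\ne0$. Hence, for some $\vartheta>0$, the spectral subspace $\mathcal G_0$ of $R$ for $[\vartheta,1-\vartheta]$ is nonzero.

Dividing instead by $t^\xi$ and letting $t\to\infty$, we obtain, since $\xi>2$,
$$\langle\varphi_0(jRf),j(I-R)f\rangle=0\qquad(f\in\mathcal G).$$
On $\mathcal G_0$ the operator $P=(I-R)R^{-1}$ is bounded and strictly positive, and $\langle\varphi_0(jy),jPy\rangle=0$ for all $y\in\mathcal G_0$. The functional $\Phi(v)=\langle\varphi_0(v),v\rangle/\xi$ has derivative $\varphi_0(v)$. Therefore $\Phi(je^{-tP}y)$ is constant in $t$. It tends to zero as $t\to\infty$, so $\Phi(jy)=0$ and $y=0$. This contradicts $\mathcal G_0\ne\{0\}$.

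Now let $\varphi(x,v)=b(x)v$. The operator $Af=L(bf)$ is bounded on $L^2$ and nonnegative self-adjoint on $\mathcal H_K$, with
$$2\int_0^\infty\|\sqrt b\,e^{-tA}f\|_2^2\,dt\le\|f\|_K^2 .$$
Since $\sum\sigma_i<\infty$, the Gaussian integral $\int_0^\infty e^{-tA}dW(t)$ converges in $L^2(\Omega;L^2)$. Its law is invariant, so it equals $\pi$. For constant $b$, its coordinates are independent with variances $\tau(1-\tau)\sigma_i/(2b)$. $\square$

## 6. Asymptotics of the total error

**Proof of Theorems 1 and 2.** The statements about $\pi$ follow from Proposition 2 and Lemmas 4 and 5. It remains to pass from the frozen chain to (1.1).

By (3.2) and (3.3), the functions
$$|v|,\qquad\frac1\eta\int_0^{\delta v}G_0(x,u)\,du,\qquad\frac\delta\eta|G_0(x,\delta v)|\tag{6.1}$$
are bounded by $CJ(\delta v)/\eta$. In the narrow case, the last two converge to $v\varphi_0(x,v)/\xi$ and $|\varphi_0(x,v)|$, uniformly in $x$ and for bounded $v$. Proposition 2 and (3.7) thus give all the asserted limits for the frozen chain.

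Suppose first that (2.8) holds. By Proposition 1, $\|w_T\|_\infty/\delta\to0$ in every moment. By (3.2),
$$J(u_T)/\eta\le C\{J(\tilde u_T)/\eta+(1+\|w_T\|_\infty/\delta)^\xi\},$$
so $J(u_T)/\eta$ is uniformly integrable. The limits therefore pass to $f_T$ along all $T$. This includes the limit in $d_2$ when $f^*\in\mathcal H_K$.

In general, let $t$ be uniform on $\{T,\dots,T+n-1\}$ and work on the product of this set with $\Omega\times X$. By (4.5) and (3.5), $w_t/\delta\to0$ in measure. Put
$$H=u_tG(u_t)/\eta,\qquad\tilde H=\tilde u_tG(\tilde u_t)/\eta .$$
Then $H-\tilde H\to0$ in measure, $H\ge-C$, and $\tilde H$ is uniformly integrable. Hence $(\tilde H-H)_+\to0$ in $L^1$. Also $\int\tilde H\to\Theta$ by Proposition 2, while $\limsup\int H\le\Theta$ by (4.5). Thus $H-\tilde H\to0$ in $L^1$, and Lemma 1(a) shows that $J(u_t)/\eta$ is uniformly integrable.

It follows that $w_t/\delta\to0$ in $L^1$. In the narrow case, so does the difference between the values of each function in (6.1) at $u_t/\delta$ and at $\tilde u_t/\delta$.

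Let $\Lambda_t$ be the distance in (2.5) at time $t$, plus, in the narrow case, the absolute errors in (2.6) and (2.7). Since $\delta_t/\delta_T$ and $\eta_t/\eta_T$ tend to one uniformly on the window, we have shown that
$$\frac1n\sum_{t=T}^{T+n-1}\Lambda_t\to0 .$$
Partition the large integers into consecutive windows of this form. Since $n=o(T)$, the Cesàro means of the nonnegative sequence $(\Lambda_t)$ tend to zero. Hence $\Lambda_t\to0$ along a set of density one. $\square$

## 7. The example

We first verify the claim made after (2.2). Let $f^*=Lg$ with $g$ bounded, and put $E=\mathcal E(f_\lambda)-\mathcal E(f^*)$. Optimality of $f_\lambda$ and (3.7) give
$$E\le\tfrac\lambda2\big(\|f^*\|_K^2-\|f_\lambda\|_K^2\big)\le\lambda\langle g,f^*-f_\lambda\rangle\le C\lambda(E^{1/\xi}+E).$$
Thus $E=O(\lambda^{\xi/(\xi-1)})$.

**Proof of Example 1.** Here $f_{\rho,\tau}=f_\rho+\operatorname{sgn}(2\tau-1)|2\tau-1|^{1/(\zeta+1)}$. For $\tau\ne\frac12$, the quantile has exact order $\xi=2$, with $b_\pm=\frac{\zeta+1}2|2\tau-1|^{\zeta/(\zeta+1)}$. For $\tau=\frac12$, it has exact order $\xi=\zeta+2$, with $b_\pm=\frac{\zeta+1}2$.

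In (i) we may take $\gamma=\xi/(\xi-1)$. For both values of $\xi$,
$$\alpha/\gamma\le\frac{\zeta+1}{3(\zeta+2)}<p<\frac13,\qquad\theta=\frac1{3\xi}\le\frac16<\beta .$$
These inequalities imply (2.4) and (2.8), so Theorem 1(c) applies.

In (ii) we have $\theta<\alpha/2$ and $\alpha<\frac13$. Hence $\alpha<p<1-\alpha$ and (2.8) hold when $p$ is slightly larger than $\alpha$. If $\beta\ge\alpha/(\zeta+2)$, apply Theorem 1(c) with $\gamma=1$. Otherwise apply Theorem 2.

In each case, $\mathbb E\|f_T-f_{\rho,\tau}\|_2/\delta_T\to\mathbb E\|V\|_2\in(0,\infty)$. $\square$
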